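# On the failure of weak convergence for semistrictly quasi-monotone variational inequalities: dense extragradient sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient method for semistrictly quasi-monotone variational inequalities whose dual problem is not assumed to be solvable. Fix a separable infinite-dimensional Hilbert space and countably many admissible step size sequences. We construct a bounded, Lipschitz, sequentially weak-to-norm continuous, semistrictly quasi-monotone mapping whose unconstrained variational inequality has exactly one solution, but whose extragradient sequences are norm dense in the whole space for a dense $G_\delta$ set of starting points. A second example is pseudo-monotone and has no solution, so that every point is a cluster point and none is a solution. Dense sequences cannot occur in finite dimensions, for monotone mappings, or when the dual problem is solvable.

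**MSC:** 47J20; 47J25; 49J40

**Keywords:** Variational inequality; Extragradient method; Semistrict quasi-monotonicity; Dense orbit

## 1 Introduction

Variational inequalities give a common form to optimality conditions, complementarity problems and equilibrium models [8]. A basic algorithm for them is the extragradient method of Korpelevich [11]. For a monotone Lipschitz mapping, it converges weakly whenever a solution exists. Vuong [16] extended this to pseudo-monotone, sequentially weakly continuous mappings. For quasi-monotone mappings, Liu and Yang [12] and Wang, Liu and Yang [17] proved weak convergence of a related method under further conditions, including solvability of the dual problem.

Chang, Salahuddin, Wang and Liu [3, Theorem 3.4] assert weak convergence for every semistrictly quasi-monotone, Lipschitz, sequentially weakly continuous mapping, with no solvability assumption. This cannot hold literally, as a nonzero constant mapping on the whole space shows. In that example, however, the iterates simply escape to infinity. One might therefore hope to keep the central step of their proof, that every weak sequential cluster point is a solution.

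The closest negative result we know concerns nonexpansive mappings. Edelstein [7] found a fixed point free affine isometry of $\ell^2$ with an unbounded recurrent orbit; see also [1]. This is impossible in finite dimensions [14]. Moreover, Cornulier, Tessera and Valette [4] proved that an invertible isometry of an infinite-dimensional Hilbert space never has a dense orbit.

Our purpose is to show that, under all the hypotheses of [3], the extragradient sequence can be **norm dense in the whole space**. This happens for generic starting points and for any countably many step size sequences prescribed in advance. The problem can be chosen either with a unique solution, or pseudo-monotone with no solution. We borrow from Edelstein the idea of slow rotations in successive coordinate planes. The main work is to make each rotation steer all earlier coordinates to a prescribed position without destroying quasi-monotonicity. Section 4 shows that cluster points are solutions when the sequence is bounded or the dimension is finite.

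## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $P_C$ be the projection onto $C$, and let $Q:C\to H$. The problem $VI(C,Q)$ asks for $u^*\in C$ with
$$\langle Q(u^*),u-u^*\rangle\ge0,\quad\forall u\in C. \tag{2.1}$$
Its solution set is $\mathrm{Sol}(C,Q)$. For $C=H$ this is the zero set of $Q$. The dual problem $DVI(C,Q)$ asks for $u^*\in C$ with
$$\langle Q(u),u-u^*\rangle\ge0,\quad\forall u\in C. \tag{2.2}$$

**Definition 2.1** The mapping $Q$ is called

(a) *pseudo-monotone* if $\langle Q(v),u-v\rangle\ge0$ implies $\langle Q(u),u-v\rangle\ge0$;

(b) *quasi-monotone* if $\langle Q(v),u-v\rangle>0$ implies $\langle Q(u),u-v\rangle\ge0$;

(c) *semistrictly quasi-monotone* if it is quasi-monotone and $\langle Q(v),u-v\rangle>0$ implies $\langle Q(z),u-v\rangle>0$ for some $z$ in the open segment $(\frac{u+v}2,u)$;

(d) *completely continuous* if $u_n\rightharpoonup u$ implies $Q(u_n)\to Q(u)$ in norm.

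Property (d) implies sequential weak continuity. The next observation is standard.

**Lemma 2.2** *Let $Q:H\to H$ be continuous and quasi-monotone. If $Q$ has at most one zero, it is semistrictly quasi-monotone. If it has no zero, it is pseudo-monotone.*

*Proof* Suppose $\langle Q(v),z-v\rangle>0$ and $Q(z)\ne0$. The inequality persists when $v$ is replaced by $v+\eta Q(z)$ with $\eta>0$ small. Quasi-monotonicity then gives $\langle Q(z),z-v\rangle\ge\eta\|Q(z)\|^2>0$. Both assertions follow. ∎

Below, $E$ is a finite-dimensional Euclidean space with norm $|\cdot|$. We write $y_+=\max\{y,0\}$, $\operatorname{cut}(y)=\min\{y_+,1\}$ and $\|G\|_L=\sup|G|+\operatorname{Lip}G$. For a Lipschitz mapping $A$ and constants $c\ge0$, $M>0$, consider the condition
$$\langle A'(z)h,h\rangle+M\langle A(z),h\rangle^2\ge c|h|^2\quad\text{for a.e. }z\text{ and all }h. \tag{2.3}$$
It is a uniform version of the first-order criteria of Crouzeix and Ferland [5].

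**Definition 2.3** The class $\mathcal F(E)$ consists of the products $gA$, where $g\ge0$ is smooth with compact support, and $A:E\to E$ is smooth, is Lipschitz, has a zero, and satisfies (2.3) with some $c>0$.

**Remark 2.4** For such $A$ and $h\neq0$, the function $t\mapsto\langle A(z+th),h\rangle$ has positive derivative at each of its zeros. Hence $A$ is pseudo-monotone, its zero $p$ is unique, and $\langle A(z),z-p\rangle\ge0$ for all $z$. In particular, every member of $\mathcal F(E)$ is quasi-monotone.

**Lemma 2.5** *Let $\Omega\subset E$ be bounded, open and convex. Let $B:\Omega\to E$ be Lipschitz and satisfy (2.3) with $c=0$, and let $m\ge0$ be Lipschitz with compact support in $\Omega$. For every $\varepsilon>0$ there is $G\in\mathcal F(E)$, supported within distance $\varepsilon$ of $\operatorname{supp}m$, with*
$$\sup|G-mB|<\varepsilon,\qquad \operatorname{Lip}G<\operatorname{Lip}(mB)+\varepsilon .$$

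*Proof* For small $\eta>0$, the mapping $B_\eta(z)=B(z)+\eta z$ satisfies (2.3) with constants $\eta/2$ and $2M$, because
$$\langle B,h\rangle^2\le2\langle B_\eta,h\rangle^2+2\eta^2|z|^2|h|^2 .$$
Also $\|mB_\eta-mB\|_L=O(\eta)$. So we may assume $c>0$.

Let $K\subset\Omega$ be a compact convex set containing $\operatorname{supp}m$, and put
$$f(z)=N_0\operatorname{dist}(z,K)^2+|z|^2-\max_K|\cdot|^2 .$$
Take $N_0$ so large that $\{f\le2\}\subset\Omega$. Then $f\le0$ on $K$, $\nabla f$ is Lipschitz, and $\nabla^2f\succeq2I$ a.e. Define on $E$
$$\tilde B=\operatorname{cut}(2-f)B+\min\{\Lambda,Nf_+\}\nabla f,$$
where $2\Lambda=1+\operatorname{Lip}(\operatorname{cut}(2-f)B)$ and $N=\max\{\Lambda,2M\Lambda^2\}$.

On $\{f\le0\}$ we have $\tilde B=B$. On $\{f>\Lambda/N\}$ we have $\langle\tilde B'h,h\rangle\ge|h|^2$. In between,
$$\langle\tilde B'h,h\rangle\ge c|h|^2-2M\langle\tilde B,h\rangle^2+(N-2M\Lambda^2)\langle\nabla f,h\rangle^2 .$$
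Thus $\tilde B$ is Lipschitz and satisfies (2.3) on $E$ with a positive constant.

Let $\varrho_\eta$ be a nonnegative mollifier of radius $\eta$, and put $A=\tilde B*\varrho_\eta$, $g=m*\varrho_\eta$. We have
$$\langle\tilde B,h\rangle^2*\varrho_\eta\le\langle A,h\rangle^2+(\eta\operatorname{Lip}\tilde B)^2|h|^2 .$$
So $A$ satisfies (2.3) with a positive constant when $\eta$ is small. Since $A-\Lambda\nabla f$ is bounded, $A$ points outward on large spheres and has a zero. Finally, $gA=mB+O(\eta)$ and, by the product rule, $(gA)'=(mB)'*\varrho_\eta+O(\eta)$, uniformly. Take $G=gA$. ∎

## 3 Density theorem

We consider the algorithm of [3] for a $\zeta$-Lipschitz mapping $Q$. A sequence $\{\lambda_n\}$ is *admissible* if it lies in some interval $[a,b]$ with $0<a\le b<1/\zeta$.

**Algorithm 3.1** Given $u^0\in C$ and an admissible sequence $\{\lambda_n\}$, set
$$\bar u^n=P_C\big(u^n-\lambda_nQ(u^n)\big),\qquad u^{n+1}=P_C\big(u^n-\lambda_nQ(\bar u^n)\big).$$
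Stop if $\bar u^n=u^n$.

**Remark 3.2** A sequence that stops is continued as a constant sequence. When there is no constraint, we call $\{u^n\}$ an *orbit* of $Q$ and the $\bar u^n$ its *intermediate points*.

The following lemma connects any two points by adding two dimensions.

**Lemma 3.3** *Let $F\in\mathcal F(E)$, $u,v\in E$, $0<\varepsilon<1<R$, and $\{\lambda_n\}\subset[a,b]$ with $a>0$. There is $G\in\mathcal F(E\times\mathbb R^2)$ such that:*

(i) *$\sup|G|<\sup|F|+\varepsilon$, $\operatorname{Lip}G<\operatorname{Lip}F+\varepsilon$, and $|G(x,t,r)-(F(x),0,0)|<\varepsilon$ for $|(x,t,r)|\le R$;*

(ii) *$G(z)\ne0$ for $\varepsilon\le|z|\le R$, and $G$ vanishes near the origin if $F$ does;*

(iii) *some orbit $\{z_n\}$ of $G$ satisfies $|z_0-(u,0,0)|<\varepsilon$ and $|z_N-(v,0,0)|<\varepsilon$ for some $N$.*

*Proof* The coordinates $(t,r)$ will travel once around a circle of large radius $\rho$ through the origin. Meanwhile $x$ is attracted to a point $x^*$, chosen so that the final approach carries it to $v$. The order of the choices matters: $\delta$ is fixed before $\kappa_0$, and $N$, $x^*$, $\rho$ are fixed last. All estimates are uniform in $x^*$.

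**Step 1: Constants.** Write $F=gA$ with $A(p)=0$ and with constants $c,M$ in (2.3). Put $d=\varepsilon/20$, $K=2M+2$ and $S=\sup|F|+1$.

Choose $R'>R$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R',R']$, with $2\operatorname{Lip}\chi\cdot\sup|F|<d$. For $T>R'+1$ let
$$k(t)=K\min\{(t+T)_+,\,T+R'+2\},\qquad m_0(x,t)=\frac{g(x)\chi(t)}{k(t)},$$
where $m_0=0$ for $|t|\ge R'$. Fix $T$ so large that
$$\|\chi(r)m_0(x,t)\|_L<d,\qquad b\sup m_0<d/2 . \tag{3.1}$$

Put $\Lambda=K(T+R'+2)\operatorname{Lip}A$, so that $|k(t)A(x)|\le\Lambda|x-p|$. Choose
$$R_*\ge(|u-p|+|v-p|+2bS)\,e^{\Lambda(T+2)} \tag{3.2}$$
so large that the ball $\{|x-p|\le R_*\}$ contains $\operatorname{supp}g$ and $\{|x|\le R\}$. The point $x^*$ will lie in this ball. Let $X=\{|x-p|<R_*+4\}$.

**Step 2: Deforming $x-x^*$ into $A$ and back.** Put $A_\vartheta(x)=A(p+\vartheta(x-p))$. By (2.3) at $p$, there is $\vartheta_0\in(0,1)$ such that $\langle A_{\vartheta_0}'\xi,\xi\rangle\ge\frac12\vartheta_0c|\xi|^2$ on $X$. Define
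$$D(x,\theta)=\begin{cases}(1-2\theta)(x-x^*)+2\theta A_{\vartheta_0}(x),&0\le\theta\le\frac12,\\ A_{\vartheta_0+(2\theta-1)(1-\vartheta_0)}(x),&\frac12\le\theta\le1.\end{cases}$$
Each $D(\cdot,\theta)$ satisfies (2.3) on $X$ with the same $M$ and with $c_1=\min\{1,\vartheta_0c/2\}$. Let $C_D$ bound $|\partial_\theta D|$. Fix $\omega>0$ with $(\omega KC_D)^2\le c_1/2$, and put
$$\nu=\frac1{4(\operatorname{diam}X)^2},\qquad \kappa_1=e^{1/\omega}K(T+R'+2),$$
$$t_1=\frac{\kappa_1}K-T,\qquad L=T+t_1+\frac{\kappa_1}\nu+2 .$$
For $0<\kappa_0<e^{-1/\omega}$ define
$$\kappa(t)=\max\big\{\kappa_0,\ \min\{K(t+T),\ \kappa_1-\nu(t-t_1)\}\big\},$$
$$\theta(t)=\operatorname{cut}\Big(\omega\min\Big\{\log\frac{K(t+T)}{\kappa_0},\ \log\frac{\kappa_1}{K(t+T)}\Big\}\Big),$$
with $\theta(t)=0$ for $t\le-T$. Always $\kappa'\ge-\nu$. Where $\theta>0$, we have $\kappa'=K$ and $\kappa|\theta'|\le\omega K$.

For $0\le\sigma\le2$ let
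$$\kappa_{(\sigma)}=\kappa_0+\min\{\sigma,1\}(\kappa-\kappa_0),\qquad\theta_{(\sigma)}=(\sigma-1)_+\theta,$$
$$\beta_\sigma(x,t)=\kappa_{(\sigma)}(t)\,D\big(x,\theta_{(\sigma)}(t)\big),\qquad\beta=\beta_2 .$$
The definitions and Remark 2.4 give the following properties for $x\in X$.

- (B1) $\beta_\sigma=\kappa_0(x-x^*)$ if $\sigma=0$, or $t\le-T$, or $t\ge L$.
- (B2) $\beta=kA$ for $-R'\le t\le R'+2$, and $\beta=kA+O(\kappa_0)$ uniformly for $t\le R'+2$.
- (B3) $\langle\beta,x-p\rangle\ge0$ if $|x-p|\ge R_*$.
- (B4) $\beta_\sigma(x,t)$ is bounded and Lipschitz in $(x,t,\sigma)$, uniformly in $\kappa_0$.

We claim that, for $\frac12\le\gamma\le2$ and almost everywhere,
$$\langle\partial_x\beta_\sigma\,\xi,\xi\rangle+\gamma\langle\partial_t\beta_\sigma,\xi\rangle\langle\beta_\sigma,\xi\rangle\ge\tfrac12c_1\kappa_0|\xi|^2 . \tag{3.3}$$
Put $f=\langle D,\xi\rangle$ and divide the left side by $\kappa_{(\sigma)}\ge\kappa_0$. Where $\theta_{(\sigma)}>0$, the quotient is at least
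$$c_1|\xi|^2-Mf^2+\tfrac12Kf^2-2\omega KC_D|\xi||f|\ge\tfrac12c_1|\xi|^2 .$$
Where $\theta_{(\sigma)}=0$, we have $D=x-x^*$, and the quotient is at least $|\xi|^2-2\nu f^2\ge\frac12|\xi|^2$. This proves (3.3).

**Step 3: Inserting the deformation into a rotation.** For each $\kappa_0$ we construct a Lipschitz field
$$Z(x,t,s)=\big(\beta_{\sigma(s)}(x,t),\ -s,\ t+\Psi(s-q(t))\big),\qquad q(t)=\mu(|t|-L)_+,$$
that satisfies (2.3) with $c=0$ on $X\times\mathbb R\times(-\infty,s_1)$. Here $\mu>0$ and $s_0<1<s_1<s_0+\frac14$. The functions $\Psi$ and $\sigma$ will be nondecreasing and vanish for $s\le s_0$, with $\sigma=2$ near $s=1$.

For $h=(\xi,\tau,\eta)$ put $\pi_h=\langle Z,h\rangle$. When $s>s_0$,
$$\tau=\frac{\langle\beta_\sigma,\xi\rangle+(t+\Psi)\eta-\pi_h}{s}. \tag{3.4}$$
Up to a null set, there are three regions.

*First region: $s-q(t)<s_0$.* By (B1), $Z=(\kappa_0(x-x^*),-s,t)$. Hence $\langle Z'h,h\rangle=\kappa_0|\xi|^2\ge0$.

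*Second region: $|t|<L$ and $s>s_0$.* By (3.3) with $\gamma=1/s$, together with (3.4) and (B4),
$$\begin{aligned}\langle Z'h,h\rangle&=\langle\partial_x\beta_\sigma\xi,\xi\rangle+\langle\partial_t\beta_\sigma,\xi\rangle\tau+\sigma'\langle\partial_\sigma\beta_\sigma,\xi\rangle\eta+\Psi'\eta^2\\&\ge\tfrac12c_1\kappa_0|\xi|^2-C_1|\xi|\big(|\pi_h|+(1+\Psi+\sigma')|\eta|\big)+\Psi'\eta^2\\&\ge-M_1\pi_h^2+\big(\Psi'-M_1(1+\Psi^2+\sigma'^2)\big)\eta^2 .\end{aligned}$$
The constants $C_1$ and $M_1\ge4$ do not depend on $\Psi,\sigma,s_0,s_1$. Choose
$$\Psi(s)=\tan\big(2M_1(s-s_0)_+\big),\qquad\sigma(s)=\min\Big\{2,\int_{s_0}^s\Psi\Big\}.$$
Then $\Psi'=2M_1(1+\Psi^2)$ and $\sigma'\le\Psi$, so the coefficient of $\eta^2$ is nonnegative.

The integral of the tangent diverges at its pole. Therefore $\sigma$ reaches $2$ at $s_0+\ell$ for some $\ell<\pi/(4M_1)$ independent of $s_0$. Fix $s_0,s_1$ with
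$$s_0+\ell<1<s_1<s_0+\pi/(4M_1).$$

*Third region: $|t|>L$ and $s-q(t)>s_0$.* Here $\beta_\sigma=\kappa_0(x-x^*)$, $s>\frac34$, $\Psi'\geq1$ and $\mu|t|<\mu L+\frac14$. For small $\mu$ we thus have $|q'(t+\Psi)|/s\le\frac12$. By (3.4),
$$\langle Z'h,h\rangle=\kappa_0|\xi|^2+\Psi'\eta(\eta-q'\tau)\ge\kappa_0|\xi|^2+\tfrac12\eta^2-C_2\mu|\eta|(|\xi|+|\pi_h|),$$
where $C_2$ is independent of $\mu$. Fix $\mu$ so small that the right side is at least $-\pi_h^2$.

This proves (2.3) for $Z$. With $L_1=L+1/(4\mu)$, we also have
$$Z=(\kappa_0(x-x^*),-s,t)\quad\text{if }s\le\tfrac34\text{ or }|t|\ge L_1 . \tag{3.5}$$

**Step 4: Scaling.** For large $\rho$, define on $\Omega=X\times(-3\rho,3\rho)\times(-3\rho,(s_1-1)\rho)$
$$B(x,t,r)=(Z_1,Z_2,Z_3/\rho)(x,t,1+r/\rho).$$
This has the form $B(z)=\Delta^{\!*}Z(\Delta z+\mathrm{const})$ with $\Delta$ linear and invertible. So $B$ satisfies (2.3) with $c=0$. For $\delta>0$ put
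$$m(z)=\chi(r)m_0(x,t)+\delta\operatorname{cut}\big(\operatorname{dist}(z,\partial\Omega)-1\big)\operatorname{cut}\big(2|z|/d-1\big),$$
and let $G_\rho=mB$, extended by zero outside $\Omega$.

The term $\Psi$ and all derivatives in $r$ enter $B$ with a factor $1/\rho$. Hence, by (B4), $\limsup_{\rho\to\infty}\|B\|_L$ has a bound independent of $\kappa_0$. By (B2), as $\rho\to\infty$,
$$\chi(r)m_0B\to\big(\chi(r)\chi(t)F(x),\,-\chi(r)m_0,\,0\big)\quad\text{in }\|\cdot\|_L .$$
Let $\delta$ be small, independently of $\kappa_0$. Then (3.1) gives, for all large $\rho$,
$$\|G_\rho-(\chi(r)\chi(t)F(x),0,0)\|_L<3d .$$
Thus $G_\rho$ satisfies (i).

It also satisfies (ii). For $\varepsilon\le|z|\le R$ we have $m\ge\delta$, and the second component of $B$ is nonzero. If $F$ vanishes near the origin, so do $g$ and $m$, because $A$ has only one zero.

Put $\varphi(x)=\operatorname{cut}(R_*+3-|x-p|)$ and define two Lipschitz mappings on $E\times\mathbb R$:
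$$W_0=(m_0+\delta\varphi)\,(kA,-1),\qquad W=(m_0+\delta\varphi)\,(\beta,-1).$$
As $\rho\to\infty$,
$$G_\rho(x,t,r)-(W(x,t),0)\to0\quad\text{uniformly for }d\le|t|\le L_1+5,\ |r|\le1. \tag{3.6}$$

**Step 5: An outgoing and an incoming orbit.** Decrease $\delta$ so that $7b\delta<d/2$ and $\sup|W_0|\le S$. In a step of $W_0$ or $W$, both $\bar t_n-t_n$ and $t_{n+1}-t_n$ then lie in $[0,d]$. Moreover, $t_{n+1}-t_n\ge a\delta$ if $|\bar x_n-p|\le R_*+2$.

For a step of $W_0$, put $Y_n=|x_n-p|+2bS$. We have
$$x_{n+1}-x_n=-(t_{n+1}-t_n)k(\bar t_n)A(\bar x_n),\qquad|\bar x_n-p|\le\min\{Y_n,Y_{n+1}\}.$$
Consequently
$$|\log Y_{n+1}-\log Y_n|\le\Lambda(t_{n+1}-t_n). \tag{3.7}$$

The *outgoing orbit* is the orbit $(x_n,t_n)$ of $W$ starting at $(u,4d)$. While $t_n\le R'$, its steps are steps of $W_0$. By (3.2) and (3.7), it passes $t=R'$ with $|x_n-p|\le R_*$.

Afterwards $m_0=0$. Let $C_3$ bound $|\beta|$, as in (B4). If $|\bar x_n-p|<R_*$, then $|x_{n+1}-p|\le R_*+2b\delta C_3$. Otherwise (B3) gives
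$$|x_{n+1}-p|^2\le|x_n-p|^2+3(b\delta C_3)^2 .$$
As long as $\varphi(\bar x_n)=1$, at most $1+L/(a\delta)$ steps are needed to reach $t\ge L$. By induction, $|x_n-p|\le R_*+O(\delta)$ until then, uniformly in $\kappa_0$. We now fix $\delta$ so that this bound is at most $R_*+1$ and $b\delta C_3\le1$.

For $t_n\ge L$ we have
$$x_{n+1}-x^*=\big(1-\lambda_n\delta\kappa_0+(\lambda_n\delta\kappa_0)^2\big)(x_n-x^*), \tag{3.8}$$
and $\bar x_n,x_{n+1}\in[x_n,x^*]$. So $|x_n-p|\le R_*+1$ and $t_{n+1}-t_n\ge a\delta$ for all $n$.

Next let $N$ be large. Each step map of $W_0$ is the identity plus a bounded continuous mapping, so it is onto by Brouwer's theorem. Starting with $(v,-4d)$ at index $N$, choose successive preimages until the $t$-coordinate first falls below $-T-1$, say at index $j$. By (3.2) and (3.7), $Y_n\le R_*$ along this segment. Hence $N-j\le1+(T+1)/(a\delta)$.

Define $x^*=x^*(N)$ to be the $x$-coordinate at index $j$. This is not circular, since $W_0$ involves neither $x^*$ nor $\kappa_0$.

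The *incoming orbit* $y_n=(x_n',t_n')$, $0\le n\le N$, is the following orbit of $W$. It passes through the point just found at index $j$. For $n<j$ we take $x_n'=x^*$ and $t'_n=t'_{n+1}-\delta\lambda_n$, as (B1) permits.

For $j\le n\le N$, it differs from the chosen orbit of $W_0$ by $O(\kappa_0)$, uniformly in $N$. This follows from (B2), the Lipschitz continuity of $W_0$ and the bound on $N-j$. Fix $\kappa_0$ so that the difference is at most $d$, also at intermediate points. Then
$$|y_N-(v,-4d)|\le d, \tag{3.9}$$
and the incoming orbit and its intermediate points stay in $\{t\le-2d\}$.

**Step 6: Joining the two orbits.** Let $n_1$ be the first index with $t_{n_1}\ge L_1+2$. Let $n_2$ be the last index with $t'_{n_2}\le-L_1-2$. As $N\to\infty$, both $n_1$ and $N-n_2$ remain bounded, while
$$\Sigma=\delta\sum_{n_1\le n<n_2}\lambda_n\to\infty .$$
Take $\rho\in[\Sigma/7,\Sigma/6]$, and let $\{z_n\}$ be the orbit of $G_\rho$ from $(u,4d,0)$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in such $\rho$. By (3.6),
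$$z_{n_1}=(x_{n_1},t_{n_1},0)+o(1),$$
and $z_{n_1}$ depends continuously on $\rho$.

Use the complex coordinate $w=\rho+r+it$. Where (3.5) applies and $m=\delta$, a step of $G_\rho$ consists of (3.8) and
$$\bar w_n=(1+ih_n)w_n,\qquad w_{n+1}=(1+ih_n-h_n^2)w_n,\qquad h_n=\lambda_n\delta/\rho . \tag{3.10}$$
For the moment, define $w_n$ for $n_1\le n\le n_2$ by (3.10), starting from the coordinate of $z_{n_1}$.

The argument increases by $h_n+O(h_n^3)$ at each step. Its final value is $\Sigma/\rho+o(1)$, and it is continuous in $\rho$. Since $6<2\pi<7$, we can choose $\rho$ so that
$$\arg w_{n_2}=2\pi+t'_{n_2}/\rho .$$
Since $1-h_n^2\le|1+ih_n-h_n^2|\le1$ and $\sum h_n^2\le7b\delta/\rho$, we also have
$$\rho-7b\delta-o(1)\le|w_n|\le\rho+o(1).$$

It follows that every $w_n$ satisfies $\operatorname{Re}w_n\le0$ or $|\operatorname{Im}w_n|\ge L_1+2-o(1)$. Also $|\bar w_n-w_n|<1$, and (3.8) keeps $x$ within distance $R_*+2$ of $p$. Thus (3.5) applies and $m=\delta$ at all these points and intermediate points. By induction, (3.8) and (3.10) describe the true orbit up to index $n_2$.

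By (3.8), the $x$-coordinate of $z_{n_2}$ is $x^*+o(1)$. Hence $z_{n_2}=(y_{n_2},r)+o(1)$ for some $|r|\le d$. Only a bounded number of steps remain, so (3.6) gives $z_N=(y_N,r)+o(1)$. By (3.9),
$$|z_N-(v,0,0)|\le6d+o(1)<\varepsilon$$
for large $N$. Thus $G_\rho$ satisfies (iii).

Finally, apply Lemma 2.5 to $G_\rho=mB$. A sufficiently small tolerance preserves (i) and (ii). It also preserves (iii), which involves only finitely many steps. ∎

**Theorem 3.4** *Let $H$ be separable and infinite-dimensional, let $C=H$ and $\zeta>0$, and let $\mathcal L$ be a nonempty countable family of admissible step size sequences. For each of the following alternatives, there is a bounded, $\zeta$-Lipschitz, completely continuous, semistrictly quasi-monotone mapping $Q:H\to H$ satisfying it:*

(a) *$\mathrm{Sol}(H,Q)=\{0\}$;*

(b) *$Q$ is pseudo-monotone and $\mathrm{Sol}(H,Q)=\emptyset$.*

*In both cases $Q$ can be chosen so that, for every $u^0$ in a dense $G_\delta$ subset of $H$ and every sequence in $\mathcal L$, Algorithm 3.1 never stops and $\{u^n\}$ is norm dense in $H$.*

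*Proof* Identify $H$ with $\ell^2$. Let $H_k$ be the span of the first $2k$ coordinate vectors, and let $P_k$ be the projection onto $H_k$. Consider the triples consisting of two finitely supported rational vectors and a member of $\mathcal L$. List them as $(u_k,v_k,\lambda^{(k)})$, $k\ge1$, so that $u_k,v_k\in H_k$ and every triple occurs infinitely often.

In case (a), take $F_1=0\in\mathcal F(H_1)$. In case (b), take $F_1\in\mathcal F(H_1)$ with $F_1(0)\ne0$ and $\operatorname{Lip}F_1\le\zeta/2$; a small bump function times $x-(1,0)$ will do. Set $R_1=2$. Choose $0<\eta_0<\min\{1,\zeta/2\}$, with $\eta_0<|F_1(0)|$ in case (b).

Given $F_k$, $R_k$ and $\eta_{k-1}$, apply Lemma 3.3 to the $k$th triple with $R=R_k$ and $\varepsilon=\varepsilon_k:=\eta_{k-1}/2$. This gives $F_{k+1}\in\mathcal F(H_{k+1})$. Write $Q_k=F_k\circ P_k$.

By continuity and compactness, there are $R_{k+1}\ge R_k+1$ and $0<\eta_k\le\eta_{k-1}/2$ with the following property. Whenever $Q:H\to H$ satisfies $\|Q-Q_{k+1}\|\le\eta_k$ on $\{\|z\|\le R_{k+1}\}$,

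1. some orbit of $Q$ with steps $\lambda^{(k)}$ starts within $\varepsilon_k$ of $u_k$ and comes within $\varepsilon_k$ of $v_k$;
2. $Q(z)\neq0$ if $\|z\|\le R_k$ and $\|P_{k+1}z\|\ge\varepsilon_k$.

We have $\sum_{j\ge k}\varepsilon_j\le\eta_{k-1}$. So $Q_k$ converges uniformly on bounded sets to a mapping $Q$ with
$$\|Q(z)-Q_k(z)\|\le\eta_{k-1}\quad\text{for }\|z\|\le R_k .$$
Thus 1 and 2 hold for every $k$.

By Lemma 3.3(i), $Q$ is bounded and $\zeta$-Lipschitz. Each $Q_k$ is completely continuous and quasi-monotone, and both properties pass to the limit. By 2, $Q$ has no zero other than possibly the origin. In case (a), every $Q_k$ vanishes at $0$, so $Q(0)=0$. In case (b), $\|Q(0)-F_1(0)\|\le\eta_0$, so $Q(0)\ne0$. Lemma 2.2 now gives the asserted monotonicity properties.

It remains to apply Birkhoff's transitivity argument. Fix a member of $\mathcal L$ and a nonempty open set $V$. The starting points whose orbits meet $V$ form an open set, and by 1 this set is dense. Intersect these sets over $\mathcal L$ and over a countable base of sets $V$. By Baire's theorem, we obtain a dense $G_\delta$ set of starting points with dense orbits. A dense orbit is infinite, so the algorithm does not stop. ∎

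**Remark 3.5** Both mappings satisfy every hypothesis of [3, Theorem 3.4]. Yet every point of $H$ is the norm limit of a subsequence of the iterates. Case (a) also contradicts the distance inequality in [3, Lemma 3.3], and shows that assuming a unique solution does not repair the theorem.

For $C=H$, Tseng's method [15] with the same step sizes coincides with Algorithm 3.1, so the theorem applies to it as well. The mapping depends on $\mathcal L$, and we make no claim about every starting point or every admissible sequence.

## 4 Sharpness of the example

We now show that the unboundedness, the infinite dimension and the lack of monotonicity in Theorem 3.4 are all necessary. We need the dual existence result in a form that is valid without assumptions on $C$. It is known [6, 10], and we include a short proof.

**Lemma 4.1** *Let $Q$ be semistrictly quasi-monotone on $C$, and let $v_1,\dots,v_m\in C$. There is $p\in\operatorname{conv}\{v_i\}$ with $\langle Q(v_i),v_i-p\rangle\ge0$ for all $i$.*

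*Proof* Otherwise, by the KKM theorem, there are an index set $I$ and a point $z\in K=\operatorname{conv}\{v_i:i\in I\}$ with $\langle Q(v_i),z-v_i\rangle>0$ for all $i\in I$. We may take $z$ in the relative interior of $K$.

For $z'\in K$ near $z$, quasi-monotonicity gives $\langle Q(z'),z'-v_i\rangle\ge0$ for $i\in I$. Since $z'$ is a convex combination of these $v_i$ with positive weights, all these numbers vanish. Hence $Q(z')\perp K-K$.

On the other hand, repeated use of Definition 2.1(c) gives points $z'\in(v_i,z)$ arbitrarily near $z$ with $\langle Q(z'),z-v_i\rangle>0$. This is a contradiction. ∎

**Proposition 4.2** *Let $Q$ be semistrictly quasi-monotone and $\zeta$-Lipschitz on $C$, and let $\{u^n\}$ be generated by Algorithm 3.1.*

(i) *If $DVI(C,Q)$ is solvable, then $\{u^n\}$ is bounded.*

(ii) *If $\{u^n\}$ is bounded and $Q$ is sequentially weakly continuous, then every weak sequential cluster point solves $VI(C,Q)$.*

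(iii) *If $\dim H<\infty$, then $\{u^n\}$ is bounded or $\|u^n\|\to\infty$. In particular, every cluster point is a solution.*

(iv) *If $Q$ is monotone and $H$ is infinite-dimensional, then $\{u^n\}$ is not dense in $H$.*

*Proof* Put $\alpha=1-b^2\zeta^2$. Korpelevich's estimate [11] states that
$$\|u^{n+1}-p\|^2\le\|u^n-p\|^2-\alpha\|u^n-\bar u^n\|^2 \tag{4.1}$$
whenever $p\in C$ and $\langle Q(\bar u^n),\bar u^n-p\rangle\ge0$. This gives the well-known assertion (i).

By Lemma 4.1, for each $N\ge1$ there is $p_N\in\operatorname{conv}\{\bar u^n:n<N\}$ satisfying (4.1) for all $n<N$. Summing, we get
$$\alpha\sum_{n<N}\|u^n-\bar u^n\|^2\le\|u^0\|^2+2\|p_N\|\,\|u^N-u^0\| . \tag{4.2}$$

(ii) The sequences $\{\bar u^n\}$ and $\{p_N\}$ are bounded, so $u^n-\bar u^n\to0$ by (4.2). The rest is a variant of the argument in [12, 16].

Let $u^{n_i}\rightharpoonup\hat u$. We may assume that $\langle Q(u^{n_i}),u^{n_i}\rangle\to\gamma$. The projection inequality defining $\bar u^{n_i}$ yields
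$$\lim_i\langle Q(u^{n_i}),v-u^{n_i}\rangle=\langle Q(\hat u),v\rangle-\gamma\ge0,\quad\forall v\in C .$$
If equality always holds, then $\hat u$ is a solution. Otherwise the inequality is strict on a dense subset of $C$. On that subset, quasi-monotonicity gives $\langle Q(v),v-\hat u\rangle\ge0$. By continuity, $\hat u$ solves (2.2), and hence (2.1).

(iii) Suppose that $\{u^N\}_{N\in I}$ is bounded for some infinite set $I$. If $\{p_N\}_{N\in I}$ has a bounded subsequence, then (4.1) shows that $\{u^n\}$ is bounded.

Otherwise, after thinning $I$, we have $\|p_N\|\to\infty$ and $p_N/\|p_N\|\to e$. Dividing (4.1) by $\|p_N\|$ shows that $\langle u^n,e\rangle$ is nondecreasing, and therefore bounded. By (4.2), for $N\in I$,
$$\langle p_N,e\rangle\le\max_{n<N}\langle\bar u^n,e\rangle=O(\|p_N\|^{1/2}).$$
This contradicts $\langle p_N,e\rangle/\|p_N\|\to1$. The last assertion follows from (ii).

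(iv) Suppose that $\{u^n\}$ is dense, so that $C=H$. We use the known monotonicity of the residual [2, 9]. Put $q=Q(u^n)$, $\bar q=Q(\bar u^n)$ and $q^+=Q(u^{n+1})$. Monotonicity gives $\langle q^+-q,\bar q\rangle\le0$, and the Lipschitz condition gives $\|q^+-\bar q\|\le\|q-\bar q\|$. Hence
$$\|q^+\|^2-\|q\|^2=\|q^+-\bar q\|^2-\|q-\bar q\|^2+2\langle q^+-q,\bar q\rangle\le0 .$$
So $\|Q(u^n)\|$ converges, and by density $\|Q\|$ is constant on $H$.

The mapping $Q$ is maximal monotone, so its range has convex closure [13]. A nonempty convex subset of a sphere is a single point, so $Q$ is constant. The orbit then lies on a line, which is a contradiction. ∎
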